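\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Exp}{\mathbb E}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{One Neuron Ends the Linear Phase of a Wide Deep Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study gradient flow for fully connected networks of any fixed depth when every weight has variance of order $1/m$, where $m$ is the width. This is the critical scale of the phase diagram, and it includes Xavier initialization. Li, Luo and Zhou conjectured that training at every scale is approximated, as $m\to\infty$, by an evolution of probability distributions. We prove that at no depth can such an approximation hold uniformly in time. For an activation $\sigma(z)=z+c_qz^q+\cdots$, and under a nondegeneracy condition, the network first computes the linear least-squares fit and keeps it until time $(s_*+o(1))(m/(2\log m))^{(q-1)/2}$. Then exactly one hidden neuron becomes nonlinear, and the loss drops by a constant. The time of this event remains random at infinite width. A finite-dimensional variational problem determines $s_*$ and the layer containing the neuron. For Xavier-initialized $\tanh$ networks and labels uncorrelated with the inputs, the relative depth of that layer tends to $(1+\sqrt7)/4$ as the depth grows. The proof follows every neuron for a time polynomial in $m$, although the neurons are coupled through random matrices of order one.
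\end{abstract}

\section{Introduction}

The scale at which a neural network is initialized decides what it becomes at infinite width. Large weights give a kernel method \cite{JGH,COB}. At a smaller, critical scale one expects a mean-field limit \cite{MMN,CB}, and still smaller weights lead to condensation \cite{LXMZ}. For $L$ hidden layers of width $m$, with weights of standard deviation $\beta_l$ in layer $l$, Li, Luo and Zhou \cite{LLZ} organize these regimes by the number $\kappa=\prod_{l=1}^{L+1}\sqrt m\,\beta_l$. They analyze lazy training for $\lim\log\kappa/\log m>0$ and identify $\lim\log\kappa/\log m=0$ as the critical line. They also conjecture that, whatever $\kappa$ is, the evolution of the weights is approximated by an evolution of probability distributions as $m\to\infty$. The conjecture expresses the principle behind the usual infinite-width theories: no individual neuron matters.

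We show that this principle fails on the critical line, at every depth. The closest physical picture is nucleation. A supercooled liquid is well described by averages until one rare fluctuation starts to grow, and the averages do not tell us when that will happen. Here the metastable state is a linear network. If $\beta_l\asymp m^{-1/2}$, all pre-activations are small, and the network quickly finds the best linear fit. What remains of the labels acts on each neuron through a force that is superlinear in the size of the neuron, so the extreme neurons outrun the others. Under a nondegeneracy condition, Theorem~\ref{thm} gives four conclusions.
\begin{itemize}
\item The linear plateau has length $(s_*+o(1))(m/(2\log m))^{(q-1)/2}$, where $q$ is the first nonlinear order of the activation.
\item Exactly one of the $Lm$ hidden neurons ends it. For any bounded time afterwards, the deep network computes a linear function plus one ridge function.
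\item The layer of this neuron solves a variational problem that involves the individual scales $\beta_l$, and not only $\kappa$.
\item The exit time does not concentrate, so no deterministic evolution tracks the loss for all time.
\end{itemize}

The difficulty lies in depth. With one hidden layer, neurons interact only through the $n$ residuals. With two or more, each neuron is driven by all the others through random matrices whose operator norms are of order one, and these matrices are reused for a time polynomial in $m$. Averaged estimates do not suffice, since the outcome depends on the gap between the two fastest neurons.

Our proof first clips the nonlinearity at the scale of the Gaussian extremes. The clipped flow is a Lipschitz function of the initial weights over the whole plateau. Gaussian concentration then gives a closed inequality for the response of one neuron to another, which shows that all these responses are small. We restore the true nonlinearity on the few neurons that reach the clipping level and obtain an equation with weak memory for each of them. Finally, we exclude ties by rotating pairs of neurons, an operation that preserves the law of the initial weights.

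Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} develops the method and ends with the theorem. Section~\ref{sec:concl} discusses what remains open. The remaining proofs are in the appendices.

\section{Related Works}\label{sec:related}

Phase diagrams for initialization were drawn for two-layer networks in \cite{LXMZ,CLLZX}, empirically for three-layer networks in \cite{ZZJ}, and on the lazy side for deep networks in \cite{LLZ}. Deterministic limits with feature learning are known for two-layer networks \cite{MMN,CB}, for finitely many gradient steps in deep networks \cite{YH}, and for deep linear networks \cite{CCFF}. The first phase of our dynamics is a linear network of the kind studied in \cite{CCFF}. Early linear behavior in a different, high-dimensional regime was found in \cite{HXAP}. Glasgow, Wu and Bruna \cite{GWB} give conditions under which the mean-field approximation of a one-hidden-layer network survives for polynomially long times. The splitting of a neuron's velocity into self-interaction, noise and memory, which we prove in Proposition~\ref{prop:decouple}, is familiar from dynamical mean-field theory \cite{BP}.

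The idea that small neurons race to blow up is not new. It appears in tensor decomposition \cite{GRWZ}, in the alternating gradient flows of Kunin et al.\ \cite{AGF} for two-layer networks, and in the work of Kumar and Haupt \cite{KH} on homogeneous networks. Rawal and DeWeese \cite{RD} derive escape times for deep nonlinear networks. These works concern small initialization. Zhou, Barbier and Goldt \cite{ZBG} use extreme-value statistics to estimate the onset of specialization in networks of extensive width. In our setting every weight matrix has operator norm of order one, and large width alone produces the race. We know of no earlier proof of single-neuron escape, or of a law selecting its layer, in this setting with $L\ge2$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The sample size $n$, the input dimension $d$ and the depth $L\ge1$ are fixed, and $m\to\infty$. We put
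\[
\eps=m^{-1/2},\qquad \ell=\sqrt{2\log m},\qquad \lambda=\eps\ell,\qquad t_0=\ell^3 .
\]
Norms in spaces of fixed dimension are written $|\cdot|$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a long vector, such as the vector of all parameters, or the operator norm of a linear map between such vectors. The operator norm of a weight matrix is $\|W\|_{2\to2}$. Hidden neurons are indexed by $k\in[L]\times[m]$, and for an array $X=(X_k)$ we write $\|X\|_p$ for the $\ell^p$ norm of $(|X_k|)$. Constants $C,c>0$ do not depend on $m$. An event holds \emph{with high probability} if its probability tends to one.

\subsection{Problem Setup}

The network and its empirical risk are
\[
x^{[0]}=x,\quad x^{[l]}=\sigma(W^{[l]}x^{[l-1]}),\quad f_\theta(x)=W^{[L+1]}x^{[L]},\quad
R(\theta)=\frac1{2n}\sum_{i=1}^n(f_\theta(x_i)-y_i)^2 .
\]
Here $W^{[1]}\in\R^{m\times d}$, $W^{[L+1]}\in\R^{1\times m}$, the other matrices are $m\times m$, and $\theta$ collects them all. Training is the gradient flow $\dot\theta=-\nabla R(\theta)$, started from independent entries $W^{[l]}_{ij}\sim\mathcal N(0,\beta_l^2)$. It exists for all time, because $\|\theta(t)-\theta(t')\|^2\le(t-t')R(\theta(t'))$ for $t'\le t$.

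\subsection{Activation Functions and Input Samples}

\begin{assumption}\label{as:act}
The activation is smooth, and $\varphi(z):=\sigma(z)-z=c_qz^q+O(z^{q+1})$ near $0$, with $q\ge2$ and $c_q\ne0$.
\end{assumption}

This covers every activation allowed in \cite{LLZ}. The scaled SiLU and softplus used there have $q=2$, and $\tanh$ has $q=3$.

\begin{assumption}\label{as:data}
The matrix $\Sigma=\frac1n\sum_ix_ix_i^\T$ is positive definite.
\end{assumption}

Let $b_*$ be the linear least-squares coefficient, and set
\[
y_i^\perp=y_i-b_*^\T x_i,\qquad R_*=\frac1{2n}\sum_i(y_i^\perp)^2,\qquad Q(h)=\frac{c_q}n\sum_iy_i^\perp(h^\T x_i)^q .
\]

\begin{assumption}\label{as:scale}
The limits $\alpha_l=\lim\sqrt m\,\beta_l$ exist in $(0,\infty)$.
\end{assumption}

We write $\kappa_l=\alpha_1\cdots\alpha_l$ and $\kappa=\kappa_{L+1}$. Xavier initialization \cite{GB} has $\alpha_1=\alpha_{L+1}=\sqrt2$ and $\alpha_l=1$ otherwise.

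\section{Technique Overview and Main Results}\label{sec:main}

\subsection{Neuron States and Limiting Gram Matrices}

\begin{definition}
Let $H^{[l]}=W^{[l]}\cdots W^{[1]}$, $B^{[l]}=(W^{[L+1]}\cdots W^{[l+1]})^\T$ and $b=(W^{[L+1]}\cdots W^{[1]})^\T$. The \emph{state} of a neuron $k$ in layer $l$ is its row $Z_k=(B_k,H_k)\in\R^{1+d}$ of the matrix $Z^{[l]}=(B^{[l]},H^{[l]})$. We put
\[
P=D_\theta Z,\qquad N=(D_\theta b)^\T,\qquad r=\Sigma(b_*-b).
\]
\end{definition}

Let $\theta^\circ$ be the gradient flow of the network with identity activation, started from $\theta(0)$. It solves $\dot\theta^\circ=Nr$.

\begin{proposition}\label{prop:linear}
There is a set $\Omega$ of initial weights, invariant under permutations of the neurons in each layer, with $\Prob(\Omega)\ge1-e^{-m^c}$ and the following property. If $\theta(0)$ lies in the $\eps$-neighborhood $\Omega^+$ of $\Omega$, then along $\theta^\circ$, for all $t\ge0$,
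\begin{equation}\label{eq:lin}
\|W^{[l]}\|_{2\to2}\le C,\quad N^\T N\succeq cI,\quad |r|\le Ce^{-ct},\quad \|Z\|_{2q}^q\le C\eps^{q-1}.
\end{equation}
Moreover, $(Z^{[l]})^\T Z^{[l]}$ at $\theta^\circ(\infty)$ converges in probability to a deterministic matrix $\Gamma_l$.
\end{proposition}

Write $\Gamma_l^B\in\R$ and $\Gamma_l^H\in\R^{d\times d}$ for the diagonal blocks of $\Gamma_l$, and set $\Gamma^B_{L+1}=1$ and $\Gamma_0^H=I$. Define the positive definite matrices
\begin{equation}\label{eq:A}
A_l=\diag\Big(\sum_{i=l+1}^{L+1}(\alpha_{l+1}\cdots\alpha_{i-1})^2\,\Gamma_i^B,\ \ \sum_{i=1}^{l}(\alpha_{i+1}\cdots\alpha_l)^2\,\Gamma^H_{i-1}\Big),
\end{equation}
where empty products equal one. After the linear phase, the normalized states $\zeta_k^\circ=Z_k(\theta^\circ(\infty))/\lambda$ of layer $l$ fill the ellipsoid $\cE_l=\{\Gamma_l^{1/2}\xi:|\xi|\le1\}$, in the following sense.

\begin{lemma}\label{lem:cloud}
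Fix $\epsilon\in(0,1/2)$. With high probability, in every layer $l$:
\begin{enumerate}
\item[(i)] every $\zeta_k^\circ$ is within $o(1)$ of $\cE_l$, and all but at most $m^{3\epsilon}$ are within $o(1)$ of $(1-\epsilon)\cE_l$;
\item[(ii)] every $\zeta\in\cE_l$ is within $o(1)$ of some $\zeta_k^\circ$, and $\epsilon\zeta$ is within $o(1)$ of at least $m^{1-\epsilon}$ of them.
\end{enumerate}
\end{lemma}

\subsection{The One-Neuron Equation and Layer Selection}

For $\zeta=(B,H)$ let $U(\zeta)=B\,Q(H)$. We will show that a normalized state in layer $l$ approximately solves
\begin{equation}\label{eq:ode}
\zeta'=V_l(\zeta):=A_l\nabla U(\zeta)
\end{equation}
in the slow time $s=\lambda^{q-1}(t-t_0)$. This is the gradient ascent of $U$ for the norm $|\zeta|_l=|A_l^{-1/2}\zeta|$. Its blow-up time $T_l(\zeta)\in(0,\infty]$ is lower semicontinuous and positively homogeneous of degree $1-q$. Define
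\begin{equation}\label{eq:var}
s^{[l]}=\min_{\zeta\in\cE_l}T_l(\zeta),\qquad s_*=\min_{l\in[L]}s^{[l]},
\end{equation}
and let $\cZ_*$ be the compact set of pairs $(l,\zeta)$ attaining $s_*$.

\begin{assumption}\label{as:reg}
We have $s_*<\infty$. For each $(l,\zeta)\in\cZ_*$, the solution of \eqref{eq:ode} from $\zeta$ is such that $\zeta(s)/|\zeta(s)|_l$ converges, as $s\uparrow s_*$, to a nondegenerate local maximum of $U$ on $\{|\cdot|_l=1\}$.
\end{assumption}

\begin{proposition}\label{prop:explicit}
Fix the inputs, the vector $y^\perp$ and the ratios of the $\alpha_l$. Suppose that $Q\not\equiv0$ and that the maximum $Q_*$ of $|Q|$ on the unit sphere is attained only at nondegenerate critical points. Then Assumption~\ref{as:reg} holds whenever $|b_*|/\kappa$ is small enough. If $b_*=0$, then
\begin{equation}\label{eq:sl}
s^{[l]}=\frac{\mathcal T_q(\chi_l)}{\kappa\,\kappa_l^{q-1}\Lambda Q_*},\qquad \Lambda=\sum_{i=1}^{L+1}\alpha_i^{-2},\qquad \chi_l=\frac1\Lambda\sum_{i=1}^l\alpha_i^{-2},
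\end{equation}
where
\[
\mathcal T_q(\chi)=\min_{0<h\le1}\int_h^\infty\frac{z^{1-q}\,dz}{\sqrt{q^2\chi^2(1-h^2)+q\chi(1-\chi)(z^2-h^2)}} .
\]
In particular $\mathcal T_3(\chi)=2/\big(\sqrt{3\chi(1-\chi)}+\sqrt{3\chi(1+2\chi)}\big)$, which decreases up to $\chi=(1+\sqrt7)/4$ and increases afterwards.
\end{proposition}

\begin{remark}\label{rem:example}For $q=2$, the condition on $Q$ says that the quadratic form is nonzero and that its eigenvalues of largest modulus are simple. For example, the inputs $(1,0),(0,1),(1,1)$ with labels $-1,-1,1$ give $b_*=0$ and $Q(h)\propto h_1h_2$. They satisfy Assumption~\ref{as:reg} for every depth and all $\alpha_l$, as well as the data assumption of \cite{LLZ}.
\end{remark}

\subsection{Delocalization in the Clipped Network}

It is convenient to treat the nonlinear terms as inputs to a linear network. For an arbitrary array $u$ with entries $u_k=(v_{k,i},g_{k,i})_{i\in[n]}\in\R^{2n}$, run the forward and backward passes
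\begin{align*}
x_i^{[0]}&=x_i,& h_i^{[l]}&=W^{[l]}x_i^{[l-1]},& x_i^{[l]}&=h_i^{[l]}+v_i^{[l]},\\
z_i^{[L+1]}&=1,& p_i^{[l]}&=(W^{[l+1]})^\T z_i^{[l+1]},& z_i^{[l]}&=p_i^{[l]}+g_i^{[l]},
\end{align*}
and define
\begin{equation}\label{eq:F}
Y_k(\theta,u)=(h_{k,i},p_{k,i})_{i\in[n]},\qquad
F^{[l]}(\theta,u)=\frac1n\sum_i\big(y_i-W^{[L+1]}x_i^{[L]}\big)z_i^{[l]}(x_i^{[l-1]})^\T .
\end{equation}
The true gradient flow is
\begin{equation}\label{eq:true}
\dot\theta=F(\theta,u),\qquad u_k=\psi(Y_k),\qquad \psi(h,p):=(\varphi(h_i),\varphi'(h_i)p_i)_{i\in[n]} .
\end{equation}

The maps $b,Z,Y,F$ are polynomial. Wherever $\|u\|$ and the norms $\|W^{[l]}\|_{2\to2}$ are bounded, these maps and their derivatives are bounded uniformly in $m$. We use this fact throughout. At $u=0$ we have $F=Nr$ and $Y_k=\iota Z_k$, where $\iota(B,H)=(H^\T x_i,B)_i$. For $E=\partial_uF(\theta,0)$, differentiating \eqref{eq:F} gives
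\begin{equation}\label{eq:E}
Eu=P^\T\pi u-\frac Nn\sum_{i,k}B_kv_{k,i}x_i+O(|r|\,\|u\|),\qquad
\pi u_k:=\frac1n\sum_iy_i^\perp(v_{k,i},\,g_{k,i}x_i).
\end{equation}
If $\psi_q$ is the Taylor term of degree $q$ of $\psi$, then $\pi\psi_q(\iota\zeta)=\nabla U(\zeta)$. We call $G=PE$ the \emph{coupling operator}. For the true network with bounded operator norms and $\|Z\|_\infty\le1$, induction through the forward and then the backward pass gives
\begin{equation}\label{eq:crude}
\|Y\|_\infty\le C\|Z\|_\infty,\qquad \|u\|+|f_\theta(x)-b^\T x|\le C\|Z\|_\infty^{q-1}\quad\text{for bounded }x .
\end{equation}

Fix constants $M,S>0$, on which later constants may depend, and put $t_{\max}=t_0+S\lambda^{1-q}$. Let $\bar\psi$ be $\psi$ times a smooth cutoff of $|Y|/(M\lambda)$ that equals one on $[0,1]$ and vanishes beyond $2$. Then
\begin{equation}\label{eq:psi}
|D^i\bar\psi(Y)|\le C\min(|Y|,\lambda)^{q-i},\qquad i=0,1,2 .
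\end{equation}
The map $u\mapsto\bar\psi(Y(\theta,u))$ is therefore a contraction of the unit ball. Its fixed point $\bar u(\theta)$ is smooth, and
\begin{equation}\label{eq:ubar}
\|\bar u\|+\|D_\theta\bar u\|\le C\lambda^{q-1},\qquad \|\bar u\|\le C\|Z\|_{2q}^q .
\end{equation}

\begin{definition}
The \emph{clipped flow} solves $\dot{\bar\theta}=F(\bar\theta,\bar u(\bar\theta))$ with $\bar\theta(0)=\theta(0)$. Bars denote quantities evaluated along it, as are $P,N,E,G$ unless stated otherwise. Let $\Psi=\diag(D\bar\psi(\bar Y_k)\iota)$, and let $\cU(t,t')$ be the propagator generated by
\[
\mathcal L(t)=\partial_\theta F(\bar\theta,\bar u)+E\Psi P .
\]
The \emph{response operator} is $J(t,t')=P(t)\,\cU(t,t')E(t')$.
\end{definition}

Let $\partial$ denote differentiation with respect to $\theta(0)$ in an arbitrary unit direction. Put $\gamma(t)=e^{-ct}+\lambda^{q-1}$ with $c$ small, so that $\int_0^{t_{\max}}\gamma\le C$.

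\begin{lemma}\label{lem:apriori}
On $\Omega^+$, for $t'\le t\le t_{\max}$,
\begin{gather}
\|\bar\theta-\theta^\circ\|\le C\eps^{q-1}t\le C/\ell,\quad \|\bar u\|\le C\eps^{q-1},\quad |\bar r|+\|\dot{\bar\theta}\|\le C(e^{-ct}+\eps^{q-1}),\label{eq:ap1}\\
\|\partial\bar\theta\|\le C,\qquad |\partial\bar r|\le C\gamma(t),\label{eq:ap2}\\
\|\cU(t,t')\|+\int_{t'}^t\big(\|N(t'')^\T\cU(t'',t')\|+\|\cU(t,t'')N(t'')\|\big)\,dt''\le C.\label{eq:ap3}
\end{gather}
\end{lemma}

Expectations and $L^p$ norms below include the indicator of $\Omega^+$. We write $X\lesssim a$ if $\|X\|_{L^p}\le C_Ka$ for $p=K\ell^2$ and every fixed $K\ge1$. Since $m^{1/p}$ is bounded, this relation is preserved by maxima over polynomially many variables. It is also preserved by products, and it implies that $|X|\le Ca$ with high probability.

\begin{lemma}\label{lem:conc}
Let $X$ be a locally Lipschitz function on $\Omega^+$ with $|X|\le m^C$. For $2\le p\le K\ell^2$,
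\begin{equation}\label{eq:poincare}
\|X-\Exp X\|_{L^p}\le C\eps\sqrt p\,\big\|\,\|\nabla X\|\,\big\|_{L^p}+m^{-10q}.
\end{equation}
Suppose instead that $X=(X_k)$ is an array, equivariant under permutations of neurons, with $\|X\|+\|\partial X\|\le a$ on $\Omega^+$, where $m^{-q}\le a\le C$. Then
\begin{equation}\label{eq:deloc}
\|X\|_\infty\lesssim a\lambda,\qquad \|X\|_p\lesssim a\eps^{1-2/p}\quad\text{for fixed }p\ge2 .
\end{equation}
The same bounds hold for each row of an equivariant operator satisfying these hypotheses, once its diagonal block is deleted.
\end{lemma}

\begin{proposition}\label{prop:deloc}
With high probability, the following hold for all neurons and all $t'\le t\le t_{\max}$.
\begin{enumerate}
\item[(a)] $\|\bar Z\|_\infty+\|\bar Y\|_\infty+\|PN\|_\infty\le C\lambda$ and $\|\bar Y-\iota\bar Z\|_\infty\le C\lambda^q$.
\item[(b)] For $t\le t_0$, $\|\bar Z-Z(\theta^\circ)\|_\infty\le\lambda^{3/2}$ and $\|\bar Y\|_\infty\le C_0\lambda$, with $C_0$ independent of $M$.
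\item[(c)] $G_{kk}=G^{[l]}+O(\lambda)$, where $G^{[l]}$ is the average of the diagonal blocks over the layer $l$ of $k$. For $t\ge t_0$, $G^{[l]}=A_l\pi+o(1)$.
\item[(d)] $\|(G_{ki}D\bar\psi(\bar Y_i))_{i\ne k}\|_2\le C\eps^{q-1}$.
\item[(e)] For $t\ge t_0$, $|\dot{\bar Z}_k-G_{kk}\bar u_k|\le C\lambda^q/\ell$.
\item[(f)] $|J_{jk}(t,t')|\le C\lambda$ whenever $j\ne k$.
\end{enumerate}
\end{proposition}

\begin{proof}
All these quantities are Lipschitz in time with constants polynomial in $m$. By passing to a grid, it suffices to prove the probabilistic bounds at fixed times in the sense of $\lesssim$.

(a) Apply \eqref{eq:deloc} with $a=C$. For $\bar Y-\iota\bar Z$ apply it with $a=C\lambda^{q-1}$, using \eqref{eq:ubar}.

(b) For $t\le t_0$, the coefficients of the variational equations of $\bar\theta$ and $\theta^\circ$ differ by $O(\lambda^{q-1}t_0)$, and both propagators are bounded. Thus \eqref{eq:deloc} applies to $\bar Z-Z(\theta^\circ)$ with $a=C\lambda^{q-1}t_0^2$. It applies to $Z(\theta^\circ)$ with a constant independent of $M$. Now use (a).

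(c) The first statement follows from \eqref{eq:poincare} and exchangeability. Let $e_k$ be the basis vector of neuron $k$, and put $B^{[L+1]}=1$ and $H^{[0]}=I$. The block $(PP^\T)_{kk}$ is block diagonal, with entries
\[
\sum_{i>l}\|W^{[i-1]}\cdots W^{[l+1]}e_k\|^2\|B^{[i]}\|^2
\quad\text{and}\quad
\sum_{i\le l}\|e_k^\T W^{[l]}\cdots W^{[i+1]}\|^2(H^{[i-1]})^\T H^{[i-1]} .
\]
The average over $k$ of each first factor is a squared Frobenius norm divided by $m$. At initialization it converges to the corresponding product in \eqref{eq:A}, and it changes by $o(1)$ because $\|\bar\theta-\theta(0)\|\le C$. The second factors converge by Proposition~\ref{prop:linear} and \eqref{eq:ap1}. The middle term of \eqref{eq:E} has rank at most $d$, so it contributes $O(1/m)$ to the average. The last term is $o(1)$.

(d) By \eqref{eq:psi}, H\"older's inequality and \eqref{eq:deloc}, the quantity is at most
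\[
C\|(G_{ki})_{i\ne k}\|_4\,\|\bar Y\|_{4(q-1)}^{q-1}\lesssim\eps^{1/2}\eps^{q-3/2}.
\]

(e) We have $\dot{\bar Z}=PN\bar r+G\bar u+O(\|\bar u\|^2)$. The first and last terms have entries $O(\lambda\eps^{q-1})$. Let $X_k=\sum_{i\ne k}G_{ki}\bar u_i$. Since $\|X\|\le C\eps^{q-1}$, exchangeability gives $|\Exp X_k|\le C\eps^q$. By the proof of (d),
\[
\|\nabla X_k\|\le C\|\bar u\|+C\|(G_{ki}D\bar\psi(\bar Y_i))_{i\ne k}\|_2\lesssim\eps^{q-1}.
\]
Hence \eqref{eq:poincare} gives $X_k\lesssim\lambda\eps^{q-1}\le\lambda^q/\ell$.

(f) Let $\Upsilon(t,t')=\max_{j\ne k}|J_{jk}(t,t')|$. By \eqref{eq:ubar}--\eqref{eq:ap2},
\[
\partial\mathcal L=-(\partial N)\Sigma N^\T-N\Sigma(\partial N)^\T+O(\gamma)+E(\partial\Psi)P .
\]
Insert this into Duhamel's formula for $\partial\cU$. By \eqref{eq:ap3} the first three terms contribute $O(1)$, so
\[
\partial J_{jk}(t,t')=O(1)+\int_{t'}^t\sum_iJ_{ji}(t,t'')\,\partial\Psi_i(t'')\,J_{ik}(t'',t')\,dt'' .
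\]
The array $(\partial\Psi_i)$ has Euclidean norm $O(\lambda^{q-2})$, and $\|J\|\le C$. Let $j\ne k$. By Cauchy--Schwarz, the terms with $i\ne j$ sum to at most $C\lambda^{q-2}\Upsilon(t,t'')$. The term $i=j$ is at most $C\lambda^{q-2}\Upsilon(t'',t')$. Exchangeability gives $|\Exp J_{jk}|\le C\eps$. With $p=\ell^2$, inequality \eqref{eq:poincare} therefore yields
\[
\|\Upsilon(t,t')\|_{L^p}\le C\lambda+C\lambda^{q-1}\int_{t'}^t\big(\|\Upsilon(t,t'')\|_{L^p}+\|\Upsilon(t'',t')\|_{L^p}\big)dt'' .
\]
Since $\lambda^{q-1}t_{\max}\le C$, Gr\"onwall's inequality in the variable $t-t'$ gives $\|\Upsilon\|_{L^p}\le C\lambda$. The same argument works for $p=K\ell^2$.
\end{proof}

\subsection{The Race between Extreme Neurons}

From now on Assumption~\ref{as:reg} is in force. Fix $0<\eta\le1/(40(q+1))$, subject to one further restriction in Appendix~\ref{app:race} that depends only on \eqref{eq:ode} and $\cZ_*$. Take $\epsilon=\eta/15$ and $S=(1+\epsilon/2)s_*$. The at most $Lm^{\eta/5}$ neurons left out in Lemma~\ref{lem:cloud}(i) are called \emph{exceptional}.

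By homogeneity and compactness, the solutions of \eqref{eq:ode} starting in $(1-\epsilon)\cE_l$ are uniformly bounded on $[0,S]$. Choose $M\ge4C_0$ so that $|\iota\zeta|\le M/4$ along them. By Proposition~\ref{prop:deloc}, $\bar Z_k/\lambda$ solves \eqref{eq:ode} up to $o(1)$ until neuron $k$ is clipped. Consequently,
\begin{equation}\label{eq:unclipped}
|\bar Y_k|\le M\lambda/2\quad\text{on $[0,t_{\max}]$ for every non-exceptional }k .
\end{equation}

Let $\cA$ be any set of at most $m^{\eta/4}$ neurons containing the exceptional ones. Consider a continuous pair $(\theta,u)$ that solves $\dot\theta=F(\theta,u)$ from $\bar\theta(0)$ on an initial segment of $[0,t_{\max}]$. We call it \emph{admissible} if
\[
u_k=\psi(Y_k)\ \text{ for }k\notin\cA,\qquad \|Z\|_\infty+\|Y\|_\infty+\|u\|_\infty^{1/q}\le C\lambda m^\eta .
\]
The freedom to change $u$ on $\cA$ will let us compare different initializations.

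\begin{proposition}\label{prop:decouple}
With high probability, every admissible pair satisfies $\|\theta-\bar\theta\|=o(1)$, and $|Z_k|\le C\lambda$ for $k\notin\cA$. For $k\in\cA$ in layer $l$, the variables $\zeta_k=Z_k/\lambda$ and $\hat u_k=u_k/\lambda^q$ satisfy $Y_k/\lambda=\iota\zeta_k+O(\lambda^{1/2})$ and
\begin{equation}\label{eq:site}
\zeta_k(s)=\zeta_k^\circ+\int_0^s\big(G^{[l]}\hat u_k+\nu_k+\cK_k[\hat u_k,\zeta_k]\big)\,ds'+O(\lambda^{1/2}).
\end{equation}
The function $\nu_k$ and the linear operator $\cK_k$ depend only on the clipped flow, and
\[
|\nu_k|\le\frac C\ell,\qquad |\cK_k[\hat u,\zeta](s)|\le\frac C\ell\int_0^s(|\hat u|+|\zeta|)\,ds' .
\]
\end{proposition}

For the true flow, let $\hat t$ be the first time at which $\|Z\|_\infty=\lambda m^\eta$, and let $\hat s=\lambda^{q-1}(\hat t-t_0)$.

\begin{proposition}\label{prop:race}
With high probability, $\hat s=s_*+o(1)$, the neuron $j$ that attains the level lies in a layer with $s^{[l]}=s_*$, and $|Z_k|<\lambda m^{\eta/2}$ on $[0,\hat t]$ for all $k\ne j$. Moreover, $\sup_s\Prob(|\hat s-s|\le m^{-\nu})\to0$ for every $\nu>0$.
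\end{proposition}

\subsection{Statement of the Theorem}

\begin{theorem}\label{thm}
Suppose that Assumptions~\ref{as:act}--\ref{as:reg} hold. Fix a sufficiently small $\delta>0$, and let $\tau$ be the first time at which some neuron has $|Z_k|=\delta$. Fix also $T>0$ and a bounded set of inputs $x$. With high probability the following hold, uniformly in $x$.
\begin{enumerate}
\item[(i)] \textbf{Length of the plateau.} We have
\[
\tau=(s_*+o(1))\Big(\frac m{2\log m}\Big)^{\frac{q-1}2},\qquad R(\theta(\tau))\le R_*-c\,\delta^{q+1},
\]
while $|f_{\theta(t)}(x)-b_*^\T x|\le C/(1+\tau-t)+o(1)$ for $t_0\le t\le\tau$.
\item[(ii)] \textbf{A single neuron.} Exactly one neuron $j$ has $|Z_j(\tau)|=\delta$, and both $|B_j(\tau)|$ and $|H_j(\tau)|$ are at least $c\delta$. Uniformly for $0\le t\le\tau+T$, the states and pre-activations of all other neurons are $o(1)$, and
\[
f_{\theta(t)}(x)=b(t)^\T x+B_j(t)\,\varphi\big(H_j(t)^\T x\big)+o(1).
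\]
\item[(iii)] \textbf{Layer selection.} The layer $l$ of neuron $j$ minimizes $s^{[l]}$.
\end{enumerate}
In addition, the exit time does not concentrate: for every $\nu>0$,
\begin{equation}\label{eq:spread}
\sup_{t\ge0}\ \Prob\big(|\tau-t|\le m^{\frac{q-1}2-\nu}\big)\longrightarrow0 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Under the same assumptions there is $c_0>0$ such that, for every sequence of deterministic functions $\rho_m$, with high probability
\[
\sup_{t\ge0}|R(\theta(t))-\rho_m(t)|>c_0 .
\]
\end{corollary}

\begin{proof}
By (i) and the monotonicity of the loss, there are $c_0$ and $T$ such that, with high probability, $R(\theta(\tau))\le R_*-4c_0$ and $R(\theta(t))\ge R_*-c_0$ for $t\le\tau-T$. If the supremum is at most $c_0$, the deterministic time $\inf\{t:\rho_m(t)<R_*-2c_0\}$ must then lie in $[\tau-T,\tau]$. By \eqref{eq:spread} this has vanishing probability.
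\end{proof}

\begin{remark}
The conjecture in \cite{LLZ} does not specify a time horizon, although the theorem of that paper is stated for all $t\ge0$. Corollary~\ref{cor} and Remark~\ref{rem:example} disprove the all-time version at every depth. They exclude every deterministic evolution of distributions from which the loss can be computed, even one that depends on $m$. They do not contradict limits on bounded time intervals, which here see only the linear network, or descriptions that allow a random shift of time.
\end{remark}

\begin{remark}
For Xavier initialization, $\kappa=2$, $\Lambda=L$, and for $l\in[L]$ we have $\kappa_l=\sqrt2$ and $\chi_l=(l-\frac12)/L$. With $\sigma=\tanh$ and $b_*=0$, formula \eqref{eq:sl} gives
\[
\tau=\frac{1+o(1)}{4LQ_*\max_l\big(\sqrt{3\chi_l(1-\chi_l)}+\sqrt{3\chi_l(1+2\chi_l)}\big)}\cdot\frac m{\log m}.
\]
The first nonlinear neuron lies in a layer with $|l-\frac12-\frac{1+\sqrt7}4L|<1$, for every such data set satisfying the hypothesis of Proposition~\ref{prop:explicit}.
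\end{remark}

\section{Conclusions}\label{sec:concl}

When all weights have variance of order $1/m$, a wide deep network learns the linear part of its labels collectively and its first nonlinear feature through one neuron. Macroscopic quantities still matter: the Gram matrices of the linear phase determine the leading order of the waiting time and the layer in which the feature appears. They do not determine the moment of the transition. No constant value of $\kappa$, however large, removes this effect.

Our result has three limitations. It stops a bounded time after the first exit, so it says nothing about later neurons or convergence to zero loss. We have verified Assumption~\ref{as:reg} only when $|b_*|/\kappa$ is small; we expect it to be generic but have not proved this. Finally, the relative errors decay only logarithmically in $m$, so several neurons may act together at practical widths.

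The most interesting question concerns the next step. Once one neuron is nonlinear, the layers above it receive a new input, and a second winner could act on that input. Whether deep networks build compositional features in this way, one neuron at a time, remains open.

\appendix
\section{The Linear Phase and Some Technical Lemmas}

We use two estimates repeatedly. Both hold wherever $\|u\|$ and the operator norms of the weights are bounded. First, any solution of $\dot\theta=F(\theta,u)$ satisfies
\begin{equation}\label{eq:r}
\dot r=-\Sigma N(\theta)^\T N(\theta)\,r+O(\|u\|).
\end{equation}
If $N^\T N\succeq cI$, the homogeneous part contracts $|\Sigma^{-1/2}r|$ at a fixed exponential rate. Second, Taylor expansion of $b$ at each of two points $\theta_1,\theta_2$, together with $\langle r_1-r_2,b_1-b_2\rangle\le0$, gives
\begin{equation}\label{eq:onesided}
\langle\theta_1-\theta_2,\,F(\theta_1,0)-F(\theta_2,0)\rangle\le C(|r_1|+|r_2|)\|\theta_1-\theta_2\|^2 .
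\end{equation}

\subsection{Proof of Proposition \ref{prop:linear}}\label{app:linear}

By standard Gaussian bounds, outside an event of probability $e^{-m^c}$ the initial weights satisfy $\|W^{[l]}\|_{2\to2}\le C$, $\|B^{[1]}\|\ge c$ and $|b|\le m^{-1/4}$. These bounds persist, with other constants, in the $\eps$-neighborhood.

The matrices $(W^{[l+1]})^\T W^{[l+1]}-W^{[l]}(W^{[l]})^\T$ are conserved along $\theta^\circ$ \cite{DHL}, so their operator norms stay bounded. With $a=\|W^{[L+1]}\|$, it follows that $\|W^{[l]}\|_{2\to2}^2=a^2+O(1)$. In the product defining $|b|^2$, replace $(W^{[l]}W^{[l]\T})^l$ by $(W^{[l+1]\T}W^{[l+1]})^l$ successively for $l=1,\dots,L$. This gives $|b|^2=a^{2L+2}+O(1+a^{2L})$. The loss decreases, so $b$ is bounded, and hence so are all the operator norms.

The first layer alone gives $N^\T N\succeq\|B^{[1]}\|^2I$. Suppose that $b_*\ne0$. The speed is bounded, so $\|B^{[1]}\|\ge c/2$ on a fixed initial interval. During that interval the loss falls a fixed amount below its value at $b=0$. From then on $|b|\ge c'$, and thus $\|B^{[1]}\|\ge c'/C$. If $b_*$ is zero or small, \eqref{eq:r} shows that the path has length $O(|b_*|+m^{-1/4})$ as long as $\|B^{[1]}\|\ge c/2$, so this inequality never fails. This proves the first three bounds in \eqref{eq:lin}. By \eqref{eq:onesided}, the linear flow is Lipschitz in its initial condition, uniformly in time.

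The law of $\theta^\circ$ is invariant under an orthogonal change of basis in any hidden layer. Each column of $Z^{[l]}$ therefore has a uniformly distributed direction. By concentration on the sphere, a uniform unit vector has $\ell^{2q}$ norm at most $C\eps^{1-1/q}$ except with probability $e^{-cm^{1/q}}$. A grid on $[0,t_0]$, and exponential convergence afterwards, give the last bound of \eqref{eq:lin} for all times. We include this bound in the definition of $\Omega$. It extends to $\Omega^+$ by the Lipschitz property.

For the last assertion, call the basis vectors of the input and output spaces \emph{roots}. A \emph{word} is a vector obtained from a root by applying a fixed finite sequence of the maps $W^{[l]}$ and $(W^{[l]})^\T$, each acting between its own two layers. By Wick's formula, the expected inner product of two initial words is a monomial in the $\sqrt m\beta_l$ times a Laurent polynomial in $m$. It is bounded, so it converges. Its variance tends to zero by the Gaussian Poincar\'e inequality.

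By \eqref{eq:lin}, an Euler scheme approximates $\theta^\circ(\infty)$ to any prescribed accuracy in a number of steps independent of $m$. Each iterate is $\theta(0)$ plus a sum of outer products of initial words, with coefficients polynomial in the inner products of such words. Its Gram matrices therefore converge in probability to constants, and so do those of $\theta^\circ(\infty)$. \qed

\subsection{Proof of Proposition \ref{prop:explicit}}

Let $b_*=0$. The linear flow moves by $o(1)$, so
\[
\Gamma_l=\diag(\kappa^2/\kappa_l^2,\ \kappa_l^2I),\qquad A_l=\Lambda\diag\big((1-\chi_l)\kappa^2/\kappa_l^2,\ \chi_l\kappa_l^2I\big).
\]
Substitute $B=(\kappa/\kappa_l)a$ and $H=\kappa_lh$, and multiply time by $\kappa\kappa_l^{q-1}\Lambda Q_*$. The ellipsoid becomes the unit ball, and \eqref{eq:ode} becomes $a'=(1-\chi_l)Q(h)/Q_*$, $h'=\chi_la\nabla Q(h)/Q_*$. Since $h^\T\nabla Q=qQ$, the pair $(|a|,|h|)$ is a subsolution of the cooperative planar system
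\[
a'=(1-\chi_l)h^q,\qquad h'=q\chi_l\,a\,h^{q-1}.
\]
This system conserves $q\chi_la^2-(1-\chi_l)h^2$. Its blow-up time is therefore strictly decreasing in both initial values, and on the unit circle it equals the integral defining $\mathcal T_q$.

The comparison is an equality if initially $|Q(h/|h|)|=Q_*$ and $aQ(h)\ge0$, and it is strict otherwise. This proves \eqref{eq:sl}. From each minimizer in $\cE_l$, the direction converges to a global maximum of $U$ on $\{|\cdot|_l=1\}$. In polar coordinates on that set, $U$ is a constant multiple of $\cos\omega\,\sin^q\omega\,Q(h/|h|)$, so the maximum is nondegenerate.

Multiplying all $\alpha_l$ by $a$ and $b_*$ by $a^{L+1}$ only rescales the variables and the time in each layer's problem. We may therefore fix the $\alpha_l$ and let $b_*\to0$. By the path length bound in Appendix~\ref{app:linear}, $\Gamma_l$ and $A_l$ change by $O(|b_*|)$. Blow-up toward a nondegenerate maximum is stable under small changes of the equation and of the initial point, and its time varies continuously. By lower semicontinuity of the blow-up time, the new minimizers in each layer are close to the old ones, so they have the same property.

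For $q=3$ the integral equals $1/(3\chi h\sqrt{1-h^2}+\sqrt{3\chi(1-\chi)}\,h^2)$. The denominator is a quadratic form on the unit circle, and maximizing it gives the stated formula. The derivative of $1/\mathcal T_3$ is positive on $(0,1/2]$ and tends to $-\infty$ at $1$. On $(1/2,1)$ it vanishes only when $8\chi^2-4\chi-3=0$. \qed

\subsection{Proofs of Lemmas \ref{lem:cloud}--\ref{lem:conc}}

\begin{proof}[Proof of Lemma \ref{lem:cloud}]
By orthogonal invariance, $Z^{[l]}(\theta^\circ(\infty))$ has the law of $\Xi(\Xi^\T\Xi)^{-1/2}\hat\Gamma^{1/2}$. Here $\hat\Gamma$ is its Gram matrix and $\Xi$ is an independent standard Gaussian matrix with rows $\xi_k$. So we may assume that $\zeta_k^\circ=\Gamma_l^{1/2}\xi_k/\ell+o(1)$ uniformly in $k$.

Part (i) follows from $\Prob(|\xi_k|>a\ell)=m^{-a^2+o(1)}$ and Markov's inequality. A fixed ball around a point $\xi$ contains $\xi_k/\ell$ with probability at least $m^{-|\xi|^2-o(1)}$. Binomial concentration and a finite covering by balls with centers in the open unit ball give (ii) with any fixed tolerance. The tolerance can then be sent to zero slowly.
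\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:apriori}]
As long as $\|\bar\theta-\theta^\circ\|$ is below a small constant, we have $N^\T N\succeq cI$, and \eqref{eq:ubar} and \eqref{eq:r} give $|\bar r|\le C\gamma$. By \eqref{eq:lin} and \eqref{eq:ubar},
\[
\|\bar u\|\le C\eps^{q-1}+C\lambda^{q-1}\|\bar\theta-\theta^\circ\| .
\]
Then \eqref{eq:onesided} gives $\frac d{dt}\|\bar\theta-\theta^\circ\|\le C\gamma\|\bar\theta-\theta^\circ\|+C\eps^{q-1}$. Hence $\|\bar\theta-\theta^\circ\|\le C\eps^{q-1}t\le C\ell^{1-q}$, and the rest of \eqref{eq:ap1} follows.

Both $\mathcal L$ and the coefficient of the variational equation of $\bar\theta$ have the form $-N\Sigma N^\T+O(\gamma)$, and $\|\dot N\|\le C\gamma$. Any solution $X$ of such a linear equation satisfies $\|X(t)\|\le C\|X(t')\|$. Moreover,
\[
\tfrac d{dt}(N^\T X)=-N^\T N\Sigma\,(N^\T X)+O(\gamma\|X\|),
\]
so $|N^\T X(t)|\le C(e^{-c(t-t')}+\gamma(t))\|X(t')\|$. This proves \eqref{eq:ap2} and bounds the first two terms of \eqref{eq:ap3}.

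For the third term, let $a(t)\in\R^d$ solve $\dot a=-\Sigma N^\T Na$. It decays exponentially, and $N(t)a(t)$ solves the linear equation with defect $O(\gamma|a|)$. Therefore $\|\cU(t,t')N(t')\|\le C(e^{-c(t-t')}+\gamma(t'))$, which has bounded integral in $t'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
A Lipschitz function $X$ of a standard Gaussian vector satisfies $\|X-\Exp X\|_{L^p}\le C\sqrt p\,\|\,\|\nabla X\|\,\|_{L^p}$ for $p\ge2$ \cite[Theorem 2.2]{Pisier}. Apply this to $X\cdot(1-2\operatorname{dist}(\theta(0),\Omega)/\eps)_+$, recalling that the weights have standard deviation $O(\eps)$. All errors caused by the cutoff are at most $m^C\Prob(\Omega^c)^{1/p}$, which decays faster than any power of $m$. This proves \eqref{eq:poincare}.

For an equivariant array, exchangeability gives $\Exp|X_k|^2\le a^2/m$. Hence $\|X_k\|_{L^p}\le Ca\eps\sqrt p$, which bounds $\|X\|_\infty$. For fixed $p$ it also gives $\Exp\|X\|_p\le Ca\eps^{1-2/p}$. Since $\|X\|_p$ has gradient at most $a$, a second application of \eqref{eq:poincare} finishes the proof. For a row of an operator, use the permutations that fix the row index.
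\end{proof}

\section{Detailed Proofs for the Nonlinear Phase}

We work on the event, of high probability, on which $\theta(0)\in\Omega$ and the conclusions of Lemma~\ref{lem:cloud} and Proposition~\ref{prop:deloc} hold.

\subsection{Proof of Proposition \ref{prop:decouple}}\label{app:decouple}

Let $(\theta,u)$ be any continuous solution of $\dot\theta=F(\theta,u)$ with $\theta(0)=\bar\theta(0)$. Write $\Delta$ for the difference from the clipped flow, and define
\[
w=\Delta u-\Psi\Delta Z,\qquad I(t)=\int_0^t\|w\|+\sup_{[0,t]}\|w\| .
\]

\begin{lemma}\label{lem:response}
If $t\le t_{\max}$ and $I=I(t)$ is below a small constant, then
\begin{gather*}
\|\Delta\theta(t)\|+\int_0^t|\Delta r|\le CI,\qquad \|\Delta Y-\iota\Delta Z\|\le C(\|w\|+\lambda^{q-1}I),\\
\Big\|\Delta Z(t)-\int_0^tJ(t,t')w(t')\,dt'\Big\|\le CI(I+\lambda).
\end{gather*}
If also $t\ge t_0$, then $|\Delta r(t)|\le C(\sup_{[0,t]}\|w\|+\lambda^{q-1}I)$.
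\end{lemma}

\begin{proof}
We have $\|\Delta u\|\le\|w\|+C\lambda^{q-1}\|\Delta\theta\|$. While $\|\Delta\theta\|$ is small, subtracting the two equations for $r$ and using \eqref{eq:onesided} gives
\begin{align*}
\Delta\dot r&=-\Sigma N(\theta)^\T N(\theta)\Delta r+O(\gamma\|\Delta\theta\|+\|w\|),\\
\tfrac d{dt}\|\Delta\theta\|&\le C(\gamma+|\Delta r|)\|\Delta\theta\|+C\|w\| .
\end{align*}
The first line shows that $\int|\Delta r|$ is bounded. The second then gives $\|\Delta\theta\|\le CI$, so the smallness persists. Returning to the first line proves both bounds on $\Delta r$. The bound on $\Delta Y$ holds because $Y-\iota Z$ is linear in $u$.

Next expand $N(\theta)r$, and separately $F(\theta,u)-F(\theta,0)$, which vanishes at $u=0$. Using $\Delta r=-\Sigma N^\T\Delta\theta+O(\|\Delta\theta\|^2)$ and $\Delta Z=P\Delta\theta+O(\|\Delta\theta\|^2)$, we obtain
\[
\Delta\dot\theta=\mathcal L\Delta\theta+Ew+N\cdot O(\|\Delta\theta\|^2)+\mathcal R,
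\]
where
\[
\|\mathcal R\|\le C\big(\gamma\|\Delta\theta\|^2+|\Delta r|\,\|\Delta\theta\|+(\|\Delta\theta\|+\|\bar u\|+\|\Delta u\|)\|\Delta u\|\big).
\]
Thus $\int\|\mathcal R\|\le CI(I+\lambda)$. In Duhamel's formula, the term in the range of $N$ contributes $O(I^2)$ by \eqref{eq:ap3}. Applying $P(t)$ proves the remaining estimate.
\end{proof}

Now let the pair be admissible, and put $\varpi=m^{(q+1)\eta}\le m^{1/40}$. Then $\|w_\cA\|_1\le\lambda^q\varpi$. We claim that
\begin{equation}\label{eq:wout}
\|w_{\cA^c}\|\le\lambda^{q+1/2}.
\end{equation}
At $t=0$ we have $\Delta Z=0$ and $\|w_{\cA^c}\|\le C(\lambda m^\eta)^{q-1}\|w\|$, so the inequality is strict. As long as it holds, $I\le C\lambda\varpi$. On $\cA^c$ write $\Delta Y=X_1+X_2$, where $X_1=\iota\int Jw_\cA$. Lemma~\ref{lem:response} and Proposition~\ref{prop:deloc}(f) give
\[
\|X_1\|_\infty\le C\lambda^2\varpi,\qquad \|X_1\|\le C\lambda\varpi,\qquad \|X_2\|\le C\lambda^{3/2}.
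\]
In particular $\|\Delta Y_{\cA^c}\|_4^2\le C\lambda^3\varpi^2$. By \eqref{eq:unclipped}, $\psi$ and $\bar\psi$ agree near $\bar Y_k$ for $k\notin\cA$. Taylor's formula therefore gives
\[
\|w_{\cA^c}\|\le C\varpi\lambda^{q-2}\|\Delta Y_{\cA^c}\|_4^2+C\lambda^{q-1}\|\Delta Y-\iota\Delta Z\|\le C\lambda^{q+1}\varpi^3=o(\lambda^{q+1/2}).
\]
This proves \eqref{eq:wout} by continuity. All assertions of the proposition except \eqref{eq:site} follow. The same estimates show that for $k\in\cA$ and $t\ge t_0$,
\begin{equation}\label{eq:diagresp}
\Delta Z_k(t)=\int_{t_0}^tJ_{kk}(t,t')w_k(t')\,dt'+O(\lambda^{3/2}).
\end{equation}

For $t\ge t'\ge t_0$, estimate \eqref{eq:ap1} gives
\[
\partial_tJ=G\Psi J-PN\Sigma N^\T\cU E+O(\eps^{q-1}).
\]
In the block $(k,k)$, the middle term has time integral $O(\lambda)$, by Proposition~\ref{prop:deloc}(a) and \eqref{eq:ap3}. Also $\sum_{i\ne k}G_{ki}\Psi_iJ_{ik}=O(\eps^{q-1})$, by Proposition~\ref{prop:deloc}(d). Hence there is a kernel $K_k=O(\eps^{q-1})$, determined by the clipped flow, such that
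\[
J_{kk}(t,t')=G_{kk}(t')+\int_{t'}^t\big[(G_{kk}\Psi_k)(t'')J_{kk}(t'',t')+K_k(t'',t')\big]dt''+O(\lambda).
\]
Insert this into \eqref{eq:diagresp}, exchange the integrals, and use \eqref{eq:diagresp} again. Since $w_k+\Psi_k\Delta Z_k=\Delta u_k$, we find
\[
\Delta Z_k(t)=\int_{t_0}^t\Big[G_{kk}\Delta u_k(t'')+\int_{t_0}^{t''}K_k(t'',t')w_k(t')\,dt'\Big]dt''+O(\lambda^{3/2}).
\]
Add the equation for $\bar Z_k$ from Proposition~\ref{prop:deloc}(b) and (e), and replace $G_{kk}$ by $G^{[l]}$. Note that $w_k/\lambda^q$ equals $\hat u_k-\lambda^{1-q}\Psi_k\zeta_k$ plus a bounded function of the clipped flow. Passing to the slow time gives \eqref{eq:site}, because $(\eps/\lambda)^{q-1}\le1/\ell$. \qed

\subsection{Proof of Proposition \ref{prop:race}}\label{app:race}

\noindent\textbf{(i) The hitting time.}
The true flow equals the clipped flow up to $t_0$, by Proposition~\ref{prop:deloc}(b). By \eqref{eq:crude} it is admissible up to $\min(\hat t,t_{\max})$. The operator norms stay bounded throughout, since admissibility implies $\|\theta-\bar\theta\|=o(1)$. Substitute $u_k=\psi(Y_k)$ into \eqref{eq:site} and absorb the additive error into $\zeta_k$. After this change of size $O(\lambda^{1/2})$, each $k\in\cA$ satisfies
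\begin{equation}\label{eq:pert}
\zeta_k'=V_l(\zeta_k)+\cP_k[\zeta_k]+O(\lambda^{1/3}),\qquad \zeta_k(0)=\zeta_k^\circ,
\end{equation}
where $\cP_k[\zeta]=(G^{[l]}-A_l\pi)\psi_q(\iota\zeta)+\nu_k+\cK_k[\psi_q(\iota\zeta),\zeta]$. With $\zeta^*(s)=1+\sup_{[0,s]}|\zeta|$,
\begin{equation}\label{eq:Pbounds}
|\cP_k[\zeta]|\le o(1)(\zeta^*)^q,\qquad
|\cP_k[\zeta]-\cP_k[\tilde\zeta]|\le o(1)(\zeta^*+\tilde\zeta^*)^{q-1}\sup_{[0,s]}|\zeta-\tilde\zeta| .
\end{equation}

Basins of nondegenerate maxima are open and $\cZ_*$ is compact, so only finitely many limiting directions $e$ occur in Assumption~\ref{as:reg}. Each satisfies $V_l(e)=\mu e$ with $\mu>0$, since $U(\zeta/|\zeta|_l)$ is nondecreasing and must be positive for $|\zeta|_l$ to grow. For the inner product of $|\cdot|_l$, the matrix $DV_l(e)$ is symmetric. Its eigenvalue on $e$ is $q\mu$, and its other eigenvalues are less than $\mu$.

Fix a small aperture $\vartheta$. By compactness there is $s_0<s_*$ such that, at time $s_0$, all solutions of \eqref{eq:ode} starting near $\cZ_*$ lie well inside a cone of aperture $\vartheta$ around one of these directions. By \eqref{eq:Pbounds}, solutions of \eqref{eq:pert} do the same. They then remain in the cone, where $\varrho=|\zeta|_l$ satisfies
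\begin{equation}\label{eq:radial}
\varrho'=(1+O(\vartheta))\,\mu\varrho^q .
\end{equation}
A neuron starting at a fixed positive distance from $\cZ_*$ stays bounded until a time strictly after $s_*$. All neurons stay bounded until any fixed time before $s_*$. By Lemma~\ref{lem:cloud}, some neuron starts within $o(1)$ of $\cZ_*$. Hence $\hat s=s_*+o(1)$, and every neuron that reaches size $m^{\eta/2}$ by time $\hat s$ starts within $o(1)$ of $\cZ_*$. This also identifies the layer of $j$.

\medskip\noindent\textbf{(ii) A rotation changes the hitting time.}
Put $\eta_1=\min(\eta/5,\nu/(4q))$ and $\epsilon_1=\eta_1/20$. Let $\Omega_1$ be our working event, with Lemma~\ref{lem:cloud} also required for $\epsilon_1$. Call a neuron $j'$ in the layer of $j$ a \emph{partner} of $j$ if $\zeta^\circ_{j'}=\epsilon_1\zeta_j^\circ+o(1)$. For a suitable deterministic tolerance, $j$ has at least $m^{1-\epsilon_1}$ partners. A partner stays bounded up to $\hat s$.

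Let $O_\omega$ be the rotation by the angle $\omega$ of the coordinates $j,j'$ in their layer $l$. It acts on the weights by $W^{[l]}\mapsto O_\omega W^{[l]}$ and $W^{[l+1]}\mapsto W^{[l+1]}O_\omega^\T$, and it preserves their law. Let $m^{-\eta_1}\le\omega\le m^{-\eta_1/2}$. Suppose that $\theta(0)$ and $O_\omega\theta(0)$ both lie in $\Omega_1$, and that in both networks $j$ attains the level first and has partner $j'$. Mark the second network by tildes, and denote its hitting time by $\tilde s$. We claim that
\begin{equation}\label{eq:sep}
|\hat s-\tilde s|\ge c\,\omega^{2(q-1)} .
\end{equation}

The maps $F,Y,Z$ are equivariant when $\theta$ and $u$ are rotated together. The second trajectory, rotated back, is therefore admissible for the clipped flow of the \emph{first} network, once $j,j'$ are included in $\cA$. Write \eqref{eq:site} for this trajectory and rotate the two equations for $j,j'$ forward again. The common matrix $G^{[l]}$ commutes with the rotation, while the terms $\nu$ and $\cK$ change by $O(\omega/\ell)$. Since $\tilde\zeta_{j'}$ is bounded and $\lambda^{1/3}=o(\omega)$, we obtain
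\[
\tilde\zeta_j'=V_l(\tilde\zeta_j)+\cP_j[\tilde\zeta_j]+o(\omega)(\tilde\zeta_j^*)^q,\qquad
\tilde\zeta_j(0)=(1+\epsilon_1\omega)\zeta_j^\circ+o(\omega).
\]

Let $X=\tilde\zeta_j-\zeta_j$. By homogeneity, the variation of \eqref{eq:ode} under a dilation of the initial point is $\zeta+(q-1)sV_l(\zeta)$. Thus
\[
X(s_0)=\epsilon_1\omega\big(\zeta_j(s_0)+(q-1)s_0V_l(\zeta_j(s_0))+o(1)\big).
\]
Decompose $X=X_\parallel e+X_\perp$ orthogonally for $|\cdot|_l$, and let $\varrho=|\zeta_j|_l$. At time $s_0$ we have $X_\parallel\ge c\omega$ and $|X_\perp|_l<X_\parallel$.

Continue while $|X|_l\le\sqrt\vartheta\varrho$. As long as $|X_\perp|_l\le X_\parallel$ and $X_\parallel/\varrho^{3/2}$ is nondecreasing, we have $\sup_{[0,s]}|X|+\omega\varrho\le CX_\parallel$. So \eqref{eq:Pbounds} gives
\[
X'=\varrho^{q-1}\big(DV_l(e)X+O(\sqrt\vartheta)X_\parallel\big),
\]
with an implied constant independent of $\vartheta$ for large $m$. By the spectrum of $DV_l(e)$, by \eqref{eq:radial} and by $q\ge2$, both properties are strictly preserved. Hence $X_\parallel\ge c\omega\varrho^{3/2}$, and $|X|_l$ reaches $\sqrt\vartheta\varrho$ while $\varrho\le C\omega^{-2}=o(m^\eta)$.

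At that moment $|\tilde\zeta_j|_l\ge(1+\sqrt\vartheta/2)\varrho$. By \eqref{eq:radial}, a neuron of size $\varrho=o(m^\eta)$ in the cone needs a further time $(1+O(\vartheta))\varrho^{1-q}/((q-1)\mu)$ to attain the level. The two remaining times therefore differ by at least $c\varrho^{1-q}$, which proves \eqref{eq:sep}.

\medskip\noindent\textbf{(iii) A rotation destroys a tie.}
Suppose in addition that the same neuron $k\ne j$ reaches size $m^{\eta/2}$ by the hitting time in both networks. Then $k\ne j'$, so $\zeta_k$ and $\tilde\zeta_k$ solve the same equation \eqref{eq:pert}. By \eqref{eq:radial} and Gr\"onwall's inequality, they differ by at most $C\lambda^{1/3}m^{C_1\eta}$ up to time $\min(\hat s,\tilde s)$. Here $C_1$ depends only on \eqref{eq:ode} and the directions $e$. We require $C_1\eta<1/10$, so that the difference is $o(1)$.

At the earlier hitting time, neuron $k$ thus has size at least $cm^{\eta/2}$ in both networks. By \eqref{eq:radial}, $|\hat s-\tilde s|\le Cm^{-(q-1)\eta/2}$. This contradicts \eqref{eq:sep}, because $\omega\ge m^{-\eta/5}$.

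\medskip\noindent\textbf{(iv) Counting.}
Let $\mathcal B_{jj'k}\subset\Omega_1$ be the event that $j$ attains the level first, that $j'$ is a partner, and that $k\ne j$ has reached size $m^{\eta/2}$ by then. By (iii), its images under the rotations by the angles $im^{-\eta_1}$, $0\le i\le m^{\eta_1/2}$, are disjoint.

Let $\rho_0>0$ be half the distance from $\cZ_*$ to the sets $(1-\epsilon_1)\cE_l$ in the corresponding layers. Let $\mathcal F_{jk}$ be the event that $\zeta_j^\circ$ and $\zeta_k^\circ$ lie within $\rho_0$ of $\cZ_*$ and that at most $Lm^{3\epsilon_1}+2$ neurons do so. The rotations move only two of the $\zeta^\circ$, each by $o(1)$, so all the images lie in $\mathcal F_{jk}$. Also $\sum_{j,k}\mathbf 1_{\mathcal F_{jk}}\le Cm^{6\epsilon_1}$. Therefore
\[
m^{1-\epsilon_1}\,\Prob\big(\Omega_1\cap\{\text{a second neuron reaches }m^{\eta/2}\text{ by }\hat s\}\big)\le\sum_{j,j',k}\Prob(\mathcal B_{jj'k})\le Cm^{1+6\epsilon_1-\eta_1/2}.
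\]
The probability tends to zero because $7\epsilon_1<\eta_1/2$.

Finally, replace the condition on $k$ by $|\hat s-s|\le m^{-\nu}$. The images are again disjoint, by \eqref{eq:sep} and $2(q-1)\eta_1<\nu$. The same count proves the last assertion, uniformly in $s$. \qed

\subsection{Proof of Theorem \ref{thm}}

We use the notation of Appendix~\ref{app:decouple} for the true flow. The subscript $-j$ means that the entry of neuron $j$ is deleted. Put $I_-(t)=\int_0^t\|w_{-j}\|$, and now let $\varrho=|Z_j|_l$ be the unnormalized size of the winner.

\medskip\noindent\textbf{(i) Growth to a constant size.}
Up to time $\hat t$, each other neuron of $\cA$ either stays bounded or obeys \eqref{eq:radial} from time $s_0$ on, and its normalized size is below $m^{\eta/2}$. Together with \eqref{eq:wout} and $|\cA|\le m^{\eta/4}$, this gives at time $\hat t$
\[
I_-\le C\lambda m^{3\eta/4}=o(\varrho),\qquad \sup_{[0,\hat t]}\|w_{-j}\|=o(\varrho^q),\qquad I\le C\varrho .
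\]
Fix a small constant $\vartheta'$, and then a much smaller $\delta$. We show by continuity that the following hold on $[\hat t,\tau]$: the state $Z_j$ lies in the cone of aperture $2\vartheta$, and
\begin{equation}\label{eq:boot}
|Z_j|=\|Z\|_\infty,\qquad \tfrac12\mu\varrho^q\le\dot\varrho\le2\mu\varrho^q,\qquad \|w_{-j}\|\le\vartheta'\varrho^q .
\end{equation}

As long as they hold, $t-\hat t\le C(\lambda m^\eta)^{1-q}$, so $t<t_{\max}$. By \eqref{eq:crude} we have $|w_j|\le C\varrho^q$. Thus $I\le C\varrho$ and $I_-\le C\vartheta'\varrho$, and Lemma~\ref{lem:response} applies. Separate the response to $w_j$ from the rest and use Proposition~\ref{prop:deloc}(f). Each of $\Delta Z_{-j}$ and $\Delta Y_{-j}$ is then a sum $X_1+X_2$ with
\[
\|X_1\|_\infty\le C\lambda\varrho,\qquad \|X_1\|\le C\varrho,\qquad \|X_2\|\le C(I_-+\varrho^2).
\]
In particular $\|Z_{-j}\|_\infty\le|Z_j|/2$. For $k\ne j$,
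\[
|w_k|\le C(\lambda+|\Delta Y_k|)^{q-1}|\Delta Y_k|+C\lambda^{q-1}|\Delta Z_k|+C\lambda^q\mathbf 1_{k\in\cA}.
\]
Since $\lambda|\cA|\le\varrho$, it follows that
\begin{equation}\label{eq:wflight}
\|w_{-j}\|\le C\lambda^{q-1}\varrho+C(I_-+\varrho^2)^q\le\tfrac12\vartheta'\varrho^q .
\end{equation}

For the winner, Lemma~\ref{lem:response} gives $\|\Delta\theta\|\le C\varrho$, $\|\Delta u\|+|\Delta r|\le C\varrho^q$ and $Y_j=\iota Z_j+O(\varrho^2)$. Subtracting the velocities of the two flows, we get
\[
\Delta\dot Z_j=(PN)_j\Delta r+(G\Delta u)_j+O(\lambda^{q-1}\varrho+\varrho^{q+1}).
\]
Proposition~\ref{prop:deloc}(a), (c) and (e) turn this into
\[
\dot Z_j=V_l(Z_j)+O\big((o(1)+\varrho+\vartheta')\varrho^q\big).
\]
Thus all the conditions hold strictly at $\hat t$, and none of them can fail first before $\tau$.

It follows that $\tau-\hat t\le C(\lambda m^\eta)^{1-q}$. Proposition~\ref{prop:race} now gives the formula for $\tau$, part (iii) and \eqref{eq:spread}. Since $U(e)>0$, both components of $Z_j(\tau)$ have size at least $c\delta$.

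For $t_0\le t\le\tau$, relation \eqref{eq:boot} and Lemma~\ref{lem:response} give $\|Z\|_\infty^{q-1}+|r|\le C/(1+\tau-t)+o(1)$. With \eqref{eq:crude}, this proves the bound on the output. In particular $R(\theta(\hat t))=R_*+o(1)$, while
\[
R(\theta(\hat t))-R(\theta(\tau))=\int_{\hat t}^\tau\|\dot\theta\|^2\ge c\int_{\hat t}^\tau\dot\varrho^2\ge c\,\delta^{q+1}.
\]
This completes part (i) of the theorem.

\medskip\noindent\textbf{(ii) The other neurons remain linear.}
Let $\mathcal N(t)=\int_0^t\|u_{-j}\|$. For a small fixed $a>0$, let $\tau_a$ be the time at which $\varrho=a$. By \eqref{eq:boot} and \eqref{eq:wflight},
\[
\frac{dI_-}{d\varrho}\le\frac{I_-}{2\varrho}+C\varrho^q+o(1),\qquad\text{so}\qquad I_-\le C\varrho^{q+1}+o(1).
\]
Moreover $\|u_{-j}\|\le\|\bar u\|+\|w_{-j}\|+C\lambda^{q-1}\|\Delta\theta\|$. The first and last terms have integral $o(1)$ on $[0,\tau]$, because $\|\Delta\theta\|=o(1)$ before $\hat t$ and $\tau-\hat t=o(\lambda^{1-q})$. Hence
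\begin{equation}\label{eq:start}
\mathcal N(\tau_a)\le Ca^{q+1}+o(1),\qquad \dot{\mathcal N}(\tau_a)\le Ca^q+o(1),\qquad \tau-\tau_a\le Ca^{1-q}.
\end{equation}

From here on constants may depend on $T$, but not on $a$. The weights move a bounded distance on $[\tau,\tau+T]$. On $[0,\tau+T]$, the operator norms, $\|u\|$ and $\int(|r|+\|u\|)$ are therefore bounded. Add $e_j$ to the roots of Appendix~\ref{app:linear}. By \eqref{eq:F},
\[
\dot\theta=\sum_ic_i(t)\,\Phi_i(\theta)+O(\|u_{-j}\|),\qquad \sum_i|c_i|\le C(|r|+\|u\|).
\]
The sum is finite, and each $\Phi_i$ is an outer product of two words in the current weights.

Cut $[0,t]$ into $K$ intervals on which $\sum_i|c_i|$ has equal integrals, and apply the Euler scheme without the error term. Its final iterate is within $C(1/K+\mathcal N(t))$ of $\theta(t)$. A fixed word in that iterate is a combination of finitely many initial words, with coefficients bounded in terms of $K$. By Lemma~\ref{lem:conc}, with high probability these initial words have entries $O(\lambda)$ at all hidden neurons other than $j$, simultaneously for every choice of $j$. Letting $K\to\infty$ slowly, we conclude that each fixed word $X$ in the current weights that ends in a hidden layer satisfies
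\begin{equation}\label{eq:words}
\|X_{-j}(t)\|_{2q}\le C\mathcal N(t)+o(1),\qquad t\le\tau+T .
\end{equation}

Up to an error $O(\|u_{-j}\|)$, the array $Y$ is a bounded combination of such words. Therefore
\[
\dot{\mathcal N}=\|\psi(Y_{-j})\|\le C\|Y_{-j}\|_{2q}^q\le C\big(\mathcal N+\dot{\mathcal N}+o(1)\big)^q .
\]
By \eqref{eq:start} and continuity, $\dot{\mathcal N}\le C\mathcal N^q+o(1)$ after $\tau_a$, for as long as $\mathcal N$ is small. The remaining time is at most $Ca^{1-q}+T$, and $(a^{q+1})^{q-1}(Ca^{1-q}+T)\to0$ as $a\to0$. Hence $\mathcal N(\tau+T)\le Ca^{q+1}+o(1)$ for every small $a$, which means that $\mathcal N(\tau+T)=o(1)$.

By \eqref{eq:words}, the states and the vectors $W^{[l']}\cdots W^{[l+1]}e_j$ have $\ell^{2q}$ norm $o(1)$ away from $j$, uniformly on $[0,\tau+T]$. Let $h_k(x)$ denote the pre-activations at a bounded input $x$. Induction through the layers gives $\|h_{-j}(x)\|_{2q}=o(1)$, $\|\varphi(h_{-j}(x))\|=o(1)$ and $h_j(x)=H_j^\T x+o(1)$. The exact identity
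\[
f_\theta(x)=b^\T x+\sum_kB_k\,\varphi(h_k(x))
\]
now proves part (ii). \qed

\end{document}
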